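# SHARP POSTERIOR EXPONENTS FOR THE HOLE IN A RING-SHAPED ORGAN IN FEW-VIEW EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theory of Bochkina and Green for Poisson inverse problems with a fixed matrix, zero intensities can improve posterior contraction from $T^{-1/2}$ to $T^{-1}$, where $T$ is the exposure. We ask what is possible inside a hole in an organ when the resolution is refined. The model is planar, with no attenuation, a narrow Gaussian blur, $T^{o(1)}$ pixels and $K\sim\kappa\log T$ views. For a ring, equally spaced views and log-concave priors of subpolynomial strength, the posterior activity in a concentric disc inside the hole is $T^{-\rho(\kappa)+o(1)}$. The exponent is given by elliptic integrals, has three phases, and takes every value in $(0,1/2]$. No prior, confidence procedure or non-random choice of the $K$ directions gives a valid upper bound with a better exponent. For equally spaced views we also find the exact exponent for smooth holes of any shape in the central third of a disc. For a general enclosed hole, the best exponent is of order $\min(\kappa,1)$.

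*Keywords and phrases:* Bayesian inference, ill-posed inverse problem, logarithmic potential, lower bound, non-regular model, SPECT.

## 1. Introduction.

A cold spot in an emission scan raises the question of how much tracer the region could contain, given the counts. The problem is non-regular in two ways: the true image is on the boundary of the parameter space, and finitely many views do not identify it. This paper determines the polynomial order of the answer in a family of tomographic models.

### 1.1. *Zero intensities and the posterior distribution.*

Bochkina and Green (2012) treat both kinds of non-regularity for a fixed system matrix. With exposure $T$ and prior dispersion $\gamma^2$, their approximation has four scales: $T^{-1/2}$, $\gamma$, $T^{-1}$ and $\gamma^2$. They motivate the boundary case by holes in an organ, and propose posterior tests for cold spots. They leave open both the behaviour of the posterior and the choice of prior under refinement of the resolution.

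Bochkina and Green (2014) and Brunel (2026) prove boundary limit theorems for identifiable models of fixed dimension. Goncharov *et al.* (2021) study a bootstrap-type posterior for a fixed rank-deficient matrix. Wang *et al.* (2026) allow the dimension to grow and obtain the scale $T^{-1}$, up to logarithms, in the boundary coordinates. They assume a unique mode and a gradient bounded away from zero in those coordinates. This does not describe an enclosed hole, because every line through it crosses active tissue.

### 1.2. *Finitely many views.*

Non-zero functions whose projections vanish in $K$ given directions are classical (Smith *et al.* 1977; Louis 1981). Logan (1975) showed that they have little energy at frequencies much below $K$. For $L^2$ approximation of radial functions by ridge functions, Oskolkov (1997) showed that free directions give essentially the same order as equally spaced ones. Non-negativity gives stability after smoothing (Khalfin and Klebanov 1994) and exact recovery of sparse images (Petra and Schnörr 2012). Johnstone and Silverman (1990) found minimax rates with complete angular data. As far as we know, the rate for the activity in a hole, with few noisy views, has not been determined.

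We determine it for a ring observed without attenuation in $K\sim\kappa\log T$ views. The main step is a construction, for arbitrary directions, of invisible perturbations whose sign is controlled inside the hole. It reduces the lower bound to a polynomial problem on two intervals, and the solution of the same problem gives the upper bound.

Several ingredients are borrowed. The comparison of two indistinguishable images follows Donoho and Liu (1991). Duality between moment matching and polynomial approximation is used as in Lepski *et al.* (1999). Bounding mass away from a support by squared polynomials is the idea behind the Christoffel function (Lasserre and Pauwels 2019). The potential theory is standard (Saff and Totik 1997).

Sections 2 and 3 give the model, Section 4 its geometry and Section 5 the main results. Section 6 discusses their scope. The proofs are in the Appendix.

## 2. Motivation.

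### 2.1. *Emission tomography with $K$ views.*

The field of view $\Omega=[-2,2]^2$ is tiled by $p$ closed square pixels $Q_j$ with side $h$ and centres $u_j$. An image $x\in\mathcal X=[0,\infty)^p$ has intensity $f_x=\sum_jx_j\mathbf 1_{Q_j}$. Its *activity* in a set $\Gamma$ is $x(\Gamma)=\int_\Gamma f_x$.

The exposure is shared equally between non-random directions $\theta_k=(\cos\vartheta_k,\sin\vartheta_k)$, $k=1,\dots,K$. They are *equally spaced* if $\vartheta_k=\pi k/K$. In view $k$, a photon emitted at $u$ arrives at $\theta_k\cdot u$ plus a $\mathcal N(0,s^2)$ error, and is recorded in a bin of width $h$.

Let $G_d$ be the $\mathcal N(0,s^2I_d)$ density. For integers $t$ with $|th|\le3$, set

$$S_t(y)=\int_{th-h/2}^{th+h/2}G_1(y'-y)\,dy',\qquad (Ax)_{kt}=\frac1K\int S_t(\theta_k\cdot u)f_x(u)\,du. \tag{1}$$

We observe $n$ independent counts $TY_{kt}\sim\mathrm{Poisson}(T(Ax)_{kt})$, with joint law $\mathbb P_x$.

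### 2.2. *Prior distributions.*

The prior has density proportional to $\exp(-g(x)/\gamma^2)$ on $\mathcal X$ and may be improper. The posterior is written $\Pi(\cdot\mid Y)$. For each $T$, this is a generalised linear inverse problem in the sense of Bochkina and Green (2012).

## 3. Model formulation.

Limits are taken as $T\to\infty$, and $L=\log T$. We write $D_r$ for the closed disc of radius $r$ about the origin, $D=D_1$, and $\|\cdot\|_\Gamma$ for the supremum norm on $\Gamma$. The following assumptions hold throughout.

**Assumption R (resolution).** $K/L\to\kappa\in(0,\infty)$, $sL^2\to0$, $h\le s/L$ and $\log(1/h)=o(L)$.

For instance, $s=L^{-3}$ and $h\asymp L^{-4}$ give $p\asymp L^8$ pixels and $n\asymp L^5$ counts. The matrix $A$ always has a large kernel.

**Assumption P (prior).** The function $g:\mathcal X\to[0,\infty)$ is convex, and $\sup\{g(x)/\gamma^2:\|x\|_\infty\le M'\}\le T^{o(1)}$ for each fixed $M'$.

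This covers the flat prior. It also covers the Gaussian, median and log cosh pairwise-interaction priors (Green 1990), with $\gamma$ fixed or tending to zero more slowly than every power of $T$.

**Assumption O (organ).** The organ $E\subset D$ is a fixed compact set. The hole $W\subset D\setminus E$ is a fixed open set, enclosed in the following sense: for some $\eta_0>0$, every point outside $W$ within distance $4\eta_0$ of $W$ belongs to $E$. The region of interest $R\subset W$ is a fixed closed disc of positive radius. For a fixed $M$, the true image $x^0$ satisfies $0\le x^0_j\le M$, with

$$x^0_j\ge1/M\ \text{ if }Q_j\subset E,\qquad x^0_j=0\ \text{ if }Q_j\cap E=\emptyset.$$

In particular, $x^0(R)=0$ for large $T$.

**Definition 1.** A set $\Gamma$ has *posterior exponent* $\rho$ if, for every $\varepsilon>0$,

$$\Pi\big(T^{-\rho-\varepsilon}\le x(\Gamma)\le T^{-\rho+\varepsilon}\mid Y\big)\to1\quad\text{in }\mathbb P_{x^0}\text{-probability}.$$

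The exponent $\rho$ is *hidden in $R$* if, for every $\varepsilon>0$, there are images $z=z_T\in\mathcal X$ with

$$\|z-x^0\|_\infty\to0,\qquad\|\mathbb P_z-\mathbb P_{x^0}\|_{TV}\to0,\qquad z(R)\ge T^{-\rho-\varepsilon}\ \text{ for large }T. \tag{2}$$

A statistic $\bar x$ is an *honest bound of level $1-\alpha$* if

$$\liminf_{T\to\infty}\ \inf_{z\in\mathcal X,\ \|z\|_\infty\le M+1}\mathbb P_z\big(\bar x\ge z(R)\big)\ge1-\alpha.$$

## 4. Geometrical perspective.

A *ridge sum* is a function $\sum_k\phi_k(\theta_k\cdot u)$. A *ghost* is a real, compactly supported $H\in L^2(\mathbb R^2)$ that integrates to zero against every continuous ridge sum. Non-negative ridge sums will give upper bounds on the activity, and ghosts will give lower bounds.

### 4.1. *What the data constrain.*

Identify $u$ with a complex number. Let $\mathcal P_N$ be the span of $u^j\bar u^{j'}$, $0\le j,j'\le N$. Put $\tau=1/(2\kappa)$, so that $e^{K\tau}=T^{1/2+o(1)}$, and define

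$$V(u)=\sup\Big\{\frac{\log|P(u)|}N:\ N\ge1,\ P\in\mathcal P_N,\ \|P\|_E\le1,\ \|P\|_D\le e^{N\tau}\Big\},\qquad\rho_E=\kappa\inf_RV. \tag{3}$$

The first constraint on $P$ limits the contribution of the organ. The second limits the amplification of noise.

**Proposition 1.** *Let the directions be equally spaced and $\varepsilon>0$. For large $T$, every $x\in\mathcal X$ satisfies*

$$x(R)\le T^{-\rho_E+\varepsilon}\big(1+T^{1/2}\|A(x-x^0)\|_1\big).$$

### 4.2. *What the data miss.*

A uniform intensity slightly below $T^{-1/2}$ in the hole cannot be detected. Adding it leaves room for a ghost that is slightly negative there.

**Proposition 2.** *Let the directions be arbitrary, $\varepsilon>0$ and $\delta=T^{-1/2-\varepsilon}$. Let $H=H_T$ be ghosts supported in a fixed compact subset of the interior of $E\cup W$. Suppose that $\|H\|_2\le T^{-\varepsilon}$, and that $H\ge-\delta$ on a fixed neighbourhood of $\overline W$. Let $R'$ be a fixed compact subset of the interior of $R$. Then there are $z\in\mathcal X$ satisfying the first two conditions in (2) and, for large $T$,*

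$$z(R)\ge\tfrac12\int_{R'}(H+\delta).$$

The next lemma builds ghosts as averages of a single profile. Bounds on the profile therefore pass to the ghost without loss, however the directions are placed.

**Lemma 1.** *For arbitrary directions, let $\omega$ be the probability density on $[0,2\pi)$ proportional to $\prod_k\sin^2(\vartheta-\vartheta_k)$. Let $\phi$ be real, bounded and even, with*

$$\int_{-r}^r\phi(y)\,y^{2j}\sqrt{r^2-y^2}\,dy=0,\qquad0\le j<K.$$

*Then, writing $\theta=(\cos\vartheta,\sin\vartheta)$, the function*

$$H(u)=\mathbf 1_{D_r}(u)\int_0^{2\pi}\phi(\theta\cdot u)\,\omega(\vartheta)\,d\vartheta$$

*is a ghost.*

For holes without symmetry we use a different fact. An outer annulus controls a ridge sum up to an element of $\mathcal P_{K-1}$, with a constant independent of $K$.

**Lemma 2.** *Let the directions be equally spaced, $0<r_1<1/3$ and $\Sigma=\{r_1\le|u|\le1\}$. Let $F$ be a polynomial ridge sum and $P$ its $L^2(D)$ projection on $\mathcal P_{K-1}$. Then*

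$$\int_D|F-P|^2\le\frac2{1/9-r_1^2}\int_\Sigma|F|^2.$$

### 4.3. *The ring.*

By *the ring* we mean

$$E=\{a\le|u|\le1\},\qquad W=\{|u|<a\},\qquad R=D_b,\qquad0<b<a<1.$$

The intensity on $E$ need not be radial. For $0\le c<a^2$, define

$$\Phi_c(t)=\int_{\max(t,c)}^{a^2}\sqrt{\frac{y-c}{y(a^2-y)(1-y)}}\,dy\quad(0\le t\le a^2),\qquad\Phi_c(t)=0\quad(a^2\le t\le1). \tag{4}$$

As $c$ runs from $0$ to $a^2$, $\Phi_c(0)$ decreases strictly and continuously from $\log\frac{1+a}{1-a}$ to $0$. Set

$$c=c(\kappa)=\min\{c'\ge0:\Phi_{c'}(0)\le\tau\},\qquad\rho(\kappa)=\kappa\,\Phi_{c(\kappa)}(b^2). \tag{5}$$

**Lemma 3.** *For the ring, with $c=c(\kappa)$, we have $V(u)\ge\Phi_c(|u|^2)$ on $D$. Moreover, every polynomial $q$ of degree at most $K$ satisfies*

$$|q(t)|\le e^{K\Phi_c(t)}\max\big(\|q\|_{[a^2,1]},\ e^{-K\tau}\|q\|_{[0,c]}\big),\qquad0\le t\le1, \tag{6}$$

*where the second entry is omitted if $c=0$.*

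## 5. Exact exponents.

### 5.1. *The spread of the posterior.*

A log-concave posterior fits the data, but it cannot fall far short of the activity in any bounded image that also fits them.

**Proposition 3.** *Let the directions be arbitrary, and fix $M',\varepsilon>0$. Uniformly over $z\in\mathcal X$ with $\|z\|_\infty\le M'$ and over Borel sets $\Gamma\subset\Omega$,*

$$\mathbb E_z\Pi\big(\|\sqrt{Ax}-\sqrt{Az}\|_2^2>T^{-1+\varepsilon}\mid Y\big)\to0,\qquad\mathbb E_z\Pi\big(x(\Gamma)<T^{-\varepsilon}z(\Gamma)\mid Y\big)\to0.$$

### 5.2. *The posterior exponent for the ring.*

**Theorem 1.** *Under Assumptions R, P and O, consider the ring with equally spaced directions. Then $R$ has posterior exponent $\rho(\kappa)$. For each $r\in(1,2)$, the exterior $\Omega\setminus D_r$ has posterior exponent $1$.*

Put

$$\kappa_1=\frac1{2\log\frac{1+a}{1-a}},\qquad\kappa_2=\frac1{2\Phi_{b^2}(0)}.$$

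The exponent is continuous in $\kappa$ and has three phases.

a) For $\kappa\le\kappa_1$, it is linear:

$$\rho(\kappa)=\kappa\log\frac{\sqrt{1-b^2}+\sqrt{a^2-b^2}}{\sqrt{1-b^2}-\sqrt{a^2-b^2}}.$$

b) For $\kappa_1<\kappa<\kappa_2$, the central disc of radius $\sqrt{c(\kappa)}<b$ has exponent $1/2$. The rest of $R$ dominates, and $\rho(\kappa)<1/2$.

c) For $\kappa\ge\kappa_2$, the central disc contains $R$, and $\rho(\kappa)=1/2$.

**Example 1.** For $a=1/2$ and $b=1/4$, we have $\rho(\kappa)\approx0.962\kappa$ up to $\kappa_1\approx0.455$. This line would reach $1/2$ at $\kappa\approx0.52$. Amplification of noise postpones the parametric exponent to $\kappa_2\approx0.67$.

### 5.3. *The lower bound for all procedures and directions.*

**Theorem 2.** *Under Assumptions R and O, consider the ring with any non-random directions. Then $\rho(\kappa)$ is hidden in $R$. Consequently:*

1. *Every honest bound of level $1-\alpha$ satisfies $\liminf\mathbb P_{x^0}(\bar x\ge T^{-\rho(\kappa)-\varepsilon})\ge1-\alpha$ for every $\varepsilon>0$.*
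2. *Take any sequence of priors with proper posteriors, and $\rho'>\rho(\kappa)$. If $\Pi(x(R)\le T^{-\rho'}\mid Y)\to1$ in probability under $x^0$, then the same holds under images whose activity in $R$ exceeds $T^{-\rho'}$ by a positive power of $T$.*

*Conversely, let the directions be equally spaced and let Assumption P hold. Then $T^\varepsilon$ times the posterior median of $x(R)$ is honest at every level, and is at most $T^{-\rho(\kappa)+2\varepsilon}$ with $\mathbb P_{x^0}$-probability tending to one.*

### 5.4. *Other shapes.*

**Theorem 3.** *Let Assumptions R, P and O hold, and put $d=\operatorname{dist}(R,E)$.*

1. *For equally spaced directions and every $\varepsilon>0$, $\Pi(x(R)\le T^{-\rho_E+\varepsilon}\mid Y)\to1$ in $\mathbb P_{x^0}$-probability, and $\rho_E\ge\min(\kappa d^2/4,1/2)$.*
2. *For any non-random directions, $\min(C_0\kappa,1/2)$ is hidden in $R$, where $C_0$ depends only on $\eta_0$.*
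3. *Suppose that $E=D\setminus W$, that $\overline W\subset\{|u|<1/3\}$, and that $E$ is a union of closed discs of a common positive radius. For equally spaced directions, $R$ has posterior exponent $\rho_E$, and $\rho_E$ is hidden in $R$.*

The condition on discs in part 3 holds if $W$ has a $C^2$ boundary. The set $W$ may have several components.

## 6. Discussion.

When $\gamma$ decreases subpolynomially, the four scales for a fixed matrix have exponents $0$, $1/2$ and $1$. Theorem 1 shows that this list does not survive refinement, even with polylogarithmically many pixels. The exponent $1$ persists outside the ring. Inside it, every exponent in $(0,1/2]$ occurs, and Theorem 2 shows that a different prior cannot validly improve it. For any enclosed hole, Theorem 3 shows that the exponent $1/2$ is attained for large $\kappa$, is unattainable for small $\kappa$, and is never exceeded.

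All rates here are determined up to factors $T^{o(1)}$, and we do not obtain a limiting distribution. Priors whose dispersion decreases polynomially are covered by the lower bounds on valid inference, but not by Theorem 1. Attenuation and random or adaptive directions are not treated. We do not know whether $\rho_E$ is the exact exponent for every shape.

## APPENDIX A: PROOFS

A quantity is *negligible* if it is $O(T^{-k})$ for every $k$. The letter $C$ denotes constants that may depend on the fixed sets and on $\varepsilon$, but not on $T$. Inequalities are asserted for large $T$.

### A.1. Auxiliary results.

We use the following classical inequalities for polynomials of total degree at most $2K$ (Borwein and Erdélyi 1995; Kellogg 1928).

On an interval of length at least $2$, Markov's inequality gives $\|P'\|\le4K^2\|P\|$. For complex $\zeta$, Bernstein's growth inequality gives $|P(\zeta)|\le(1+2|\zeta|)^{2K}\|P\|_{[-1,1]}$.

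If $B$ is an interval or a disc and $\lambda B$ its concentric dilate, then

$$\|P\|_{\lambda B}\le\big(\lambda+\sqrt{\lambda^2-1}\big)^{2K}\|P\|_B,\qquad\lambda\ge1. \tag{7}$$

Markov's inequality on $B$ also gives $\|P\|_B\le CK^4\int_B|P|$. Hence, for each $\varepsilon>0$, there is $\lambda<1$ such that

$$\|P\|_B\le e^{\varepsilon K}\int_{\lambda B}|P| \tag{8}$$

for all $K$ above a threshold depending only on $\varepsilon$ and the radius of $B$.

Let $U_l$ be the Chebyshev polynomials of the second kind. Let $Z_{lm}$, with $|m|\le l$ and $l-m$ even, be the Zernike polynomials. We use these standard facts (Born and Wolf 1999; Marr 1974; Logan and Shepp 1975). The $Z_{lm}$ form an orthogonal basis of $L^2(D)$, with squared norms $\pi/(l+1)$ and angular frequency $m$. Those with $l+|m|<2K$ span $\mathcal P_{K-1}$. Finally, with $r=|u|$,

$$U_l(\theta\cdot u)=\sum_me^{-im\vartheta}Z_{lm}(u), \tag{9}$$

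$$\Big(-\frac1r\partial_r\,r(1-r^2)\partial_r+\frac{m^2}{r^2}\Big)Z_{lm}=l(l+2)Z_{lm}. \tag{10}$$

The next lemma shows that the detector reproduces polynomials.

**Lemma 4.** *Fix $\eta\in(0,1/2)$, and let $\|\cdot\|$ be the supremum norm on $[-1-2\eta,1+2\eta]$. For each real polynomial $\phi$ of degree at most $2K$, there are weights $|w_t|\le2\|\phi\|$ such that*

$$\sup_{|y|\le1+\eta}\Big|\sum_tw_tS_t(y)-\phi(y)\Big|\le\epsilon_T\|\phi\|,$$

*where $\epsilon_T$ is negligible and does not depend on $\phi$.*

*Proof.* Let $\zeta=s\xi+h\xi'$, where $\xi$ is standard normal and $\xi'$ is independent and uniform on $[-1/2,1/2]$. On polynomials of degree at most $2K$, define $\mathcal K\psi(y)=\mathbb E\psi(y+\zeta)$. Taylor's formula and Markov's inequality give

$$\|\mathcal K-I\|\le\mathbb Ee^{4K^2|\zeta|}-1\to0.$$

Thus $\psi=\mathcal K^{-1}\phi$ satisfies $\|\psi\|\le2\|\phi\|$.

Put $\lambda_\nu=2\pi\nu s/h$. For $|y'|\le2$, Poisson summation gives

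$$h\sum_{t\in\mathbb Z}\psi(th)G_1(th-y')=\sum_{\nu\in\mathbb Z}e^{-\lambda_\nu^2/2-2\pi i\nu y'/h}\,\mathbb E\psi(y'+s\xi-is\lambda_\nu).$$

By the growth inequality, a term with $\nu\ne0$ has modulus at most $\|\psi\|e^{-\lambda_\nu^2/2}(C|\lambda_\nu|)^{2K}$. Since $|\lambda_\nu|\ge2\pi|\nu|L$ and $K=O(L)$, these terms sum to a negligible multiple of $\|\psi\|$.

Average over $|y'-y|\le h/2$, and define $S_t$ by (1) for all integers $t$. We obtain $\sum_t\psi(th)S_t(y)=\mathcal K\psi(y)=\phi(y)$, up to the same error.

Take $w_t=\psi(th)\mathbf 1\{|th|\le1+2\eta\}$. For $|y|\le1+\eta$, the omitted terms contribute at most

$$\|\psi\|\,\mathbb E\big[(5+2s|\xi|)^{2K};\ s|\xi|>\eta/2\big]\le\|\psi\|\,e^{CK-\eta^2/(16s^2)},$$

which is also a negligible multiple of $\|\psi\|$. □

### A.2. Proofs, Section 4.

**Proof of Proposition 1.** We first bound the exterior activity. For fixed $\eta\in(0,1)$, let $O=\Omega\setminus D_{1+\eta}$ and $\mathcal Z=\{(k,t):|th|>1+\eta/4\}$. Since $K\to\infty$, each $u\in O$ has a view with $1+\eta/2\le|\theta_k\cdot u|\le2\sqrt2$. In that view, the bins of $\mathcal Z$ record a photon from $u$ with probability at least $1/2$. Also, $f_{x^0}$ is supported in $D_{1+2h}$. Therefore

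$$x(O)\le2K\sum_{\mathcal Z}(Ax)_{kt},\qquad\text{and}\qquad\sum_{\mathcal Z}(Ax^0)_{kt}\ \text{ is negligible}. \tag{11}$$

Put $v_*=\inf_RV$. By compactness of $R$, there are finitely many $P_i\in\mathcal P_{N_i}$, admissible in (3), such that at each point of $R$ some $i$ satisfies $|P_i|>e^{N_i(v_*-\varepsilon)}$. They do not depend on $T$. Define

$$F=1+\sum_i|P_i|^{2\lfloor(K-1)/(2N_i)\rfloor}\in\mathcal P_{K-1}.$$

Then $F\ge C^{-1}e^{K(v_*-\varepsilon)}$ on $R$, and $F\le Ce^{K\tau}$ on $D$. By continuity of the $P_i$, we also have $F\le Ce^{K\varepsilon}$ on all pixels meeting $E$.

Suppose that $l+|m|<2K$. Then $m$ is the only member of its residue class modulo $2K$ in $[-l,l]$, so (9) gives

$$Z_{lm}(u)=\frac1K\sum_ke^{im\vartheta_k}U_l(\theta_k\cdot u).$$

Writing $F=\sum F_{lm}Z_{lm}$, we obtain

$$F(u)=\frac1K\sum_k\phi_k(\theta_k\cdot u),\qquad\phi_k=\operatorname{Re}\sum_{l,m}F_{lm}e^{im\vartheta_k}U_l.$$

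Here $|F_{lm}|\le\sqrt{l+1}\,\|F\|_D$ and $\|U_l\|_{[-1,1]}=l+1$. Hence $\|\phi_k\|_{[-1,1]}\le CK^4e^{K\tau}$.

Choose $\eta$ so small that the factor in (7) with $\lambda=1+2\eta$ is at most $e^{K\varepsilon}$. Apply Lemma 4 to each $\phi_k$. This gives weights with $|w_{kt}|\le w_*:=e^{K(\tau+2\varepsilon)}$. Put

$$\widetilde F(u)=\frac1K\sum_{k,t}w_{kt}S_t(\theta_k\cdot u).$$

Then $\int\widetilde Ff_x=w\cdot Ax$, and $|\widetilde F|\le w_*$ everywhere. Since $F\ge1$, we have $F/2\le\widetilde F\le2F$ on $D_{1+\eta}$. Using (11),

$$C^{-1}e^{K(v_*-\varepsilon)}x(R)\le w\cdot Ax+w_*x(O)\le Ce^{K\varepsilon}+3Kw_*\|A(x-x^0)\|_1.$$

The result follows because $e^K=T^{\kappa+o(1)}$ and $\varepsilon$ is arbitrary. □

**Proof of Proposition 2.** Let $v_j=(H*G_2)(u_j)$, so that $|v_j|\le T^{-\varepsilon}/s\to0$. Let $e_j=1$ if $Q_j$ meets $\overline W$, and $e_j=0$ otherwise. Put

$$z'=x^0+2\delta e+v,$$

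and let $z$ be its componentwise positive part. Then $\|z-x^0\|_\infty\to0$.

*Non-negativity and activity.* Suppose that $e_j=1$. The contribution to $v_j$ from outside the neighbourhood where $H\ge-\delta$ is negligible. Hence

$$z'_j\ge\int_{R'}(H(u)+\delta)\,G_2(u_j-u)\,du\ge0. \tag{12}$$

If $e_j=0$ and $Q_j\subset E$, then $z'_j\ge1/M-o(1)$. Every other pixel contains a point outside $E\cup W$. Its distance from the support of $H$ is thus bounded below, and $v_j$ is negligible. It follows that $\|z-z'\|_\infty$ is negligible.

Since $s\to0$ and $h/s\to0$, we have $h^2\sum_{Q_j\subset R}G_2(u_j-u)\to1$ uniformly on $R'$. Summing (12) gives the bound on $z(R)$.

*The vector $Av$.* With $Q=[-h/2,h/2]^2$,

$$K(Av)_{kt}=\int H(u)\int_Q\int_{th-h/2}^{th+h/2}\sum_jG_2(u_j-u)\,G_1\big(y-\theta_k\cdot(u_j+u')\big)\,dy\,du'\,du.$$

Since $H$ is supported in $D$, extending the sum to the whole lattice of pixel centres makes a negligible change.

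As a function of $u_j$, the summand is a multiple of a Gaussian density with covariance at least $s^2I/2$. By Poisson summation, the extended sum equals

$$h^{-2}(G_1*G_1)\big(y-\theta_k\cdot(u+u')\big)\big(1+O(e^{-\pi^2s^2/h^2})\big),$$

uniformly in $y$, $u$ and $u'$. The leading term depends on $u$ only through $\theta_k\cdot u$, so it integrates to zero against $H$. Since $s/h\ge L$, the norm $\|Av\|_1$ is negligible.

*The vector $Ae$.* A line meeting the support of $f_e$ passes within $2h$ of $W$. Along a length of at least $\eta_0$, its distance from $W$ lies in $[\eta_0,2\eta_0]$, and the pixels there are contained in $E$. The integral of $f_{x^0}$ along this line is therefore at least $\eta_0/M$, while that of $f_e$ is at most $3$. Each entry of $Ax$ is a non-negative mixture of line integrals of $f_x$. Hence $Ae\le CAx^0$ componentwise.

The Hellinger affinity of Poisson laws now gives

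$$\|\mathbb P_z-\mathbb P_{x^0}\|_{TV}^2\le CT\|\sqrt{Az}-\sqrt{Ax^0}\|_2^2\le CT\delta^2+o(1)\to0.\qquad□$$

**Proof of Lemma 1.** By scaling, take $r=1$. Expand $\phi=\sum_l\phi_lU_l$ in $L^2(\sqrt{1-y^2}\,dy)$. The assumptions imply that $\phi_l=0$ unless $l$ is even and $l\ge2K$. By (9),

$$\int H(u)U_l(\theta_k\cdot u)\,du=\frac{\pi\phi_l}{l+1}\int_0^{2\pi}\sum_{|m|\le l,\ l-m\text{ even}}e^{im(\vartheta-\vartheta_k)}\,\omega(\vartheta)\,d\vartheta.$$

The density $\omega$ contains only even frequencies of modulus at most $2K$. Whenever $\phi_l\ne0$, the last integral is therefore $2\pi\omega(\vartheta_k)=0$. So $H$ annihilates all polynomial ridge sums, and hence all continuous ones. □

**Proof of Lemma 2.** Norms in this proof are those of $L^2(D)$. Write $F=\sum F_{lm}Z_{lm}$. By (9), for each $l$ the coefficient $F_{lm}$ depends only on $m$ modulo $2K$. Let $F^\circ$ be the sum of the terms with $m\notin(-K,K]$.

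A term of $F-P$ with $m\in(-K,K]$ has $l\ge2K-|m|$. Pair it with the term of frequency $m-2K$ if $m>0$, and $m+2K$ otherwise. The partner belongs to $F^\circ$ and has the same norm, and the pairing is injective. Thus

$$\|F-P\|^2\le2\|F^\circ\|^2. \tag{13}$$

Fix $m\ne0$. Put $f=\sum_lF_{lm}Z_{lm}$ and $f_1=\sum_lF_{lm}Z_{lm}/(l(l+2))$. Integration by parts in (10) gives $\langle f,f_1\rangle\ge m^2\|f_1/r\|^2$. The Cauchy–Schwarz inequality gives $\langle f,f_1\rangle\le\|rf\|\,\|f_1/r\|$. Combining these,

$$\|rf\|^2\ge m^2\langle f,f_1\rangle=\sum_l\frac{m^2}{l(l+2)}\|F_{lm}Z_{lm}\|^2. \tag{14}$$

Now fix $l$ and a residue class modulo $2K$ with the parity of $l$. List its members outside $(-K,K]$ as $m_1,m_2,\dots$, in order of modulus. Then $iK\le|m_i|\le(i+1)K$.

Suppose that exactly $j\ge1$ of them lie in $[-l,l]$. By parity, $l+2\le|m_{j+1}|\le(j+2)K$. Hence

$$\frac1j\sum_{i=1}^j\frac{m_i^2}{l(l+2)}\ge\frac{(j+1)(2j+1)}{6(j+2)^2}\ge\frac19.$$

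The corresponding terms of $F^\circ$ have equal norms. Summing (14) therefore gives

$$\tfrac19\|F^\circ\|^2\le\|rF^\circ\|^2\le r_1^2\|F^\circ\|^2+\int_\Sigma|F^\circ|^2.$$

Different angular frequencies are orthogonal on $\Sigma$, so the last integral is at most $\int_\Sigma|F|^2$. Now apply (13). □

**Proof of Lemma 3.** Let $I=[0,c]\cup[a^2,1]$, omitting the first interval if $c=0$. On $\mathbb C\setminus I$, take the branch of

$$\psi(\zeta)=(1-c/\zeta)^{1/2}\big((\zeta-a^2)(\zeta-1)\big)^{-1/2}$$

that is asymptotic to $1/\zeta$ at infinity. On the interior of $I$, its boundary values are $-i|\psi|$ from above and $i|\psi|$ from below. Its singularities are at worst inverse square roots. Cauchy's formula therefore gives

$$\psi(\zeta)=\int_I\frac{\nu(dy)}{\zeta-y},\qquad\nu(dy)=\frac{|\psi(y)|}\pi\,dy.$$

The behaviour at infinity shows that $\nu$ is a probability measure.

The potential $\int\log|\zeta-y|\,\nu(dy)$ is continuous on $\mathbb C$, because the density of $\nu$ is in $L^{3/2}$. Its derivative along the real axis is $\operatorname{Re}\psi$. This vanishes inside $I$, and equals minus the integrand of (4) on $(c,a^2)$. For a suitable constant $C_1$, the formula

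$$\Phi_c(\zeta)=C_1+\int\log|\zeta-y|\,\nu(dy)$$

thus extends (4) to $\mathbb C$.

The function $\log|q|-K\Phi_c$ is subharmonic off $I$ and bounded above at infinity. Also, $\Phi_c=0$ on $[a^2,1]$, and $\Phi_c=\tau$ on $[0,c]$ when $c>0$. The maximum principle gives (6).

For the bound on $V$, let $y_j$ be the $j/N$ quantile of $\nu$, and put

$$q_N(t)=e^{N(C_1-\varepsilon)}\prod_{j=1}^N(t+i\eta-y_j).$$

For fixed $\eta>0$, we have $N^{-1}\log|q_N(t)|\to\Phi_c(t+i\eta)-\varepsilon$ uniformly on $[0,1]$. Taking $\eta$ small and then $N$ large gives

$$\Phi_c-2\varepsilon\le N^{-1}\log|q_N|\le\Phi_c\le\tau\quad\text{on }[0,1].$$

So $q_N(|u|^2)$ is admissible in (3), and $V(u)\ge\Phi_c(|u|^2)-2\varepsilon$. □

### A.3. Proofs, Section 5.

**Proof of Proposition 3.** The posterior density is proportional to $e^{-J}$, where $J=\Delta+g/\gamma^2$ is convex and

$$\Delta(x)=T\sum_{k,t}\Big[(Ax)_{kt}-Y_{kt}+Y_{kt}\log\frac{Y_{kt}}{(Ax)_{kt}}\Big]\ge T\|\sqrt{Ax}-\sqrt Y\|_2^2.$$

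Since $A$ has positive entries, this bound shows that the posterior is proper.

For $N\sim\mathrm{Poisson}(\lambda)$ with $\lambda>0$, we have $\mathbb E[N\log(N/\lambda)]\le\mathbb E[N(N/\lambda-1)]=1$. Thus $\mathbb E_z\Delta(z)\le n$. By Assumptions R and P,

$$\Lambda:=p+J(z)\le T^{\varepsilon/2}$$

with $\mathbb P_z$-probability tending to one, uniformly in $z$.

We use the usual contraction argument for log-concave measures. For Borel $B\subset\mathcal X$ and $0\le\lambda\le1/2$, convexity and a change of variables give

$$\Pi\big((1-\lambda)B+\lambda z\mid Y\big)\ge(1-\lambda)^pe^{-\lambda J(z)}\int_Be^{\lambda J}d\Pi\ge e^{-2\lambda\Lambda}\int_Be^{\lambda J}d\Pi. \tag{15}$$

Taking $B=\mathcal X$ and $\lambda=1/2$ shows that $\Pi(J>4\Lambda\mid Y)\le e^{-\Lambda}\le e^{-p}$. On $\{J\le4\Lambda\}$ we have $T\|\sqrt{Ax}-\sqrt{Az}\|_2^2\le10\Lambda$. This proves the first assertion.

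For the second, assume $z(\Gamma)>0$ and take $B=\{x:x(\Gamma)<T^{-\varepsilon}z(\Gamma)\}$. On $(1-\lambda)B+\lambda z$, the ratio $x(\Gamma)/z(\Gamma)$ lies in $[\lambda,\lambda+T^{-\varepsilon})$. These sets are therefore disjoint as $\lambda$ runs through the multiples of $T^{-\varepsilon}$ in $[0,1/(2\Lambda)]$. By (15), each has posterior mass at least $e^{-1}\Pi(B\mid Y)$. Hence $\Pi(B\mid Y)\le2e\Lambda T^{-\varepsilon}$. □

Two consequences will be used below.

(U) *For equally spaced directions, $\Pi(x(R)\le T^{-\rho_E+\varepsilon}\mid Y)\to1$ in $\mathbb P_{x^0}$-probability.* With $\mathcal H=\|\sqrt{Ax}-\sqrt{Ax^0}\|_2$, we have $\|A(x-x^0)\|_1\le\mathcal H(\mathcal H+C)$. Now combine Propositions 1 and 3.

(L) *If $\rho$ is hidden in $R$, then $\Pi(x(R)\ge T^{-\rho-2\varepsilon}\mid Y)\to1$ in $\mathbb P_{x^0}$-probability.* Proposition 3 gives this under the images $z$ in (2). It transfers to $x^0$ because the total variation distance tends to zero.

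**Proof of Theorem 2.** If $c\ge b^2$, then $\rho(\kappa)=1/2$, and Proposition 2 with $H=0$ shows that it is hidden.

Suppose that $c<b^2$. Fix $\varepsilon>0$ and put $\Phi_*=\Phi_c(b^2)+2\varepsilon$. Choose a non-degenerate compact interval $I_2\subset(c,b^2)$ on which $\Phi_c\le\Phi_c(b^2)+\varepsilon$.

By (6) and (8), there are fixed compact intervals $I_0\subset(0,c)$ and $I_1\subset(a^2,1)$, with $I_0$ empty if $c=0$, such that

$$e^{-K\Phi_*}\Big|\int_{I_2}q\Big|\le\int|q|\,\mu,\qquad\mu=\mathbf 1_{I_1}+e^{-K\tau}\mathbf 1_{I_0},$$

for all real polynomials $q$ of degree less than $K$. By the Hahn–Banach theorem in $L^1(\mu)$, there is a function $\psi$ with $|\psi|\le\mu$ such that

$$\chi=e^{-K\Phi_*}\mathbf 1_{I_2}-\psi$$

is orthogonal in $L^2[0,1]$ to all these polynomials.

Fix $r<1$ with $r^2>\max I_1$, and define

$$\phi(y)=T^{-2\varepsilon}\,\frac{|y|\,\chi(y^2)}{\sqrt{r^2-y^2}},\qquad|y|<r.$$

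Then $|\phi|\le CT^{-2\varepsilon}$. For $0\le j<K$,

$$\int_{-r}^r\phi(y)y^{2j}\sqrt{r^2-y^2}\,dy=T^{-2\varepsilon}\int\chi(t)t^j\,dt=0.$$

Lemma 1 gives a ghost $H$ supported in $D_r$, with $|H|\le CT^{-2\varepsilon}$.

For $y^2<\min I_1$, we have $\phi(y)\ge-CT^{-2\varepsilon}e^{-K\tau}\ge-\delta$, where $\delta=T^{-1/2-\varepsilon}$. Since $|\theta\cdot u|\le|u|$, it follows that $H\ge-\delta$ on $\{|u|^2<\min I_1\}$. This is a fixed neighbourhood of $\overline W$.

Take $R'=D_{b'}$, where $\max I_2<b'^2<b^2$. The integral of a ridge function over this disc does not depend on its direction. Therefore

$$\int_{R'}(H+\delta)=2\int_{-b'}^{b'}(\phi(y)+\delta)\sqrt{b'^2-y^2}\,dy\ge C^{-1}T^{-2\varepsilon}e^{-K\Phi_*}.$$

Proposition 2 gives $z(R)\ge T^{-\rho(\kappa)-2(1+\kappa)\varepsilon-o(1)}$. Since $\varepsilon$ is arbitrary, $\rho(\kappa)$ is hidden.

Statements 1 and 2 follow by transferring probabilities between $\mathbb P_z$ and $\mathbb P_{x^0}$. For statement 2, take $\varepsilon<\rho'-\rho(\kappa)$ in (2).

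For the converse, honesty follows from the second assertion of Proposition 3. The size of the bound follows from (U), since Lemma 3 gives $\rho_E\ge\rho(\kappa)$. □

**Proof of Theorem 1.** For $R$, the upper bound follows from (U) and Lemma 3. The lower bound follows from (L) and Theorem 2.

For $O=\Omega\setminus D_r$, (11) gives $x(O)\le4K\mathcal H^2$ plus a negligible term. Proposition 3 then gives the upper bound.

For the lower bound, let $z$ be obtained by adding $T^{-1-\varepsilon}$ to every coordinate of $x^0$. Then $T\|A(z-x^0)\|_1\le16T^{-\varepsilon}$, so $\|\mathbb P_z-\mathbb P_{x^0}\|_{TV}\to0$. Also $z(O)\ge C^{-1}T^{-1-\varepsilon}$. Apply Proposition 3 as in (L). □

**Proof of Theorem 3.** *Part 1.* The posterior bound is (U). For $u_0\in R$, the polynomial

$$P(u)=e^{\min(\tau,\,d^2/4)}\big(1-|u-u_0|^2/4\big)\in\mathcal P_1$$

is admissible in (3). Hence $V(u_0)\ge\min(\tau,d^2/4)$.

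*Part 2.* We combine the classical construction of ghosts by directional derivatives with the cut-off functions of Hörmander (1983, Section 1.4).

Rescale a fixed smooth probability density on $D$ so that it is supported in $D_{\eta_0/K}$. Convolve it $K$ times with the indicator of the $2\eta_0$-neighbourhood of $W$. The result $\chi$ equals $1$ within distance $\eta_0$ of $W$, and vanishes beyond distance $3\eta_0$. Place one derivative on each of $j\le K$ convolution factors. This bounds any $j$ unit directional derivatives of $\chi$ by $(C_2K/\eta_0)^j$, where $C_2$ is absolute.

Let $\theta_k^\perp$ be a unit vector orthogonal to $\theta_k$. The mean of $\log|\sin|$ is $-\log2$, so some unit vector $\theta$ satisfies $\prod_k|\theta\cdot\theta_k^\perp|\ge2^{-K}$. Put

$$H_0=\Big(\prod_k\partial_{\theta_k^\perp}\Big)\frac{\chi(u)\,(\theta\cdot u)^K}{K!\,\prod_k(\theta\cdot\theta_k^\perp)}.$$

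For each $k$, this is a derivative along $\theta_k^\perp$ of a compactly supported smooth function. It is therefore a ghost. It equals $1$ on the open $\eta_0$-neighbourhood of $W$. Leibniz's rule gives

$$|H_0|\le2^K\sum_{j=0}^K\binom Kj\frac{(C_2K/\eta_0)^j}{j!}\le e^{C_0K},\qquad C_0=\log4+C_2/\eta_0.$$

Apply Proposition 2 to $H=T^{-2\varepsilon}e^{-C_0K}H_0$. It gives $z(R)\ge C^{-1}(T^{-2\varepsilon}e^{-C_0K}+\delta)$, as required.

*Part 3.* By (U) and (L), it suffices to show that $\rho_E$ is hidden. Put $v_*=\inf_RV$, and choose $u_0\in R$ with $V(u_0)\le v_*+\varepsilon$.

Apply (8) to $D$ and to the discs whose union is $E$. Together with (3), this gives fixed compact sets $E'\subset\operatorname{int}E$ and $D'\subset\operatorname{int}D$ such that

$$e^{-K(v_*+2\varepsilon)}|P(u_0)|\le\int|P|\,\mu,\qquad\mu=\mathbf 1_{E'}+e^{-K\tau}\mathbf 1_{D'},$$

for all $P\in\mathcal P_{K-1}$. This space is closed under conjugation. The Hahn–Banach theorem thus gives a real $\psi$, with $|\psi|\le\mu$, such that

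$$e^{-K(v_*+2\varepsilon)}P(u_0)=\int P\psi\qquad\text{for all }P\in\mathcal P_{K-1}.$$

Choose a fixed small closed disc $B$ near the origin such that

$$R':=u_0+B\subset\operatorname{int}R,\qquad E'+B\subset\operatorname{int}E,\qquad D'+B\subset\operatorname{int}D.$$

Since $\mathcal P_{K-1}$ is translation invariant, it is annihilated by

$$H_0=T^{-2\varepsilon}\big(e^{-K(v_*+2\varepsilon)}\mathbf 1_{R'}-\psi*\mathbf 1_B\big).$$

We have $\|H_0\|_2\le CT^{-2\varepsilon}$. The compact set $E'+B$ is disjoint from $\overline W$. Hence, on a fixed neighbourhood of $\overline W$,

$$H_0+\delta\ge T^{-2\varepsilon}e^{-K(v_*+2\varepsilon)}\mathbf 1_{R'}. \tag{16}$$

Fix $r<1$ and $r_1<r/3$ such that $H_0$ is supported in $D_r$ and $\overline W\subset\operatorname{int}D_{r_1}$. Let $\Sigma=\{r_1\le|u|\le r\}$. By Lemma 2, rescaled to $D_r$, every real polynomial ridge sum $F$ satisfies

$$\Big|\int H_0F\Big|=\Big|\int H_0(F-P)\Big|\le C\|H_0\|_2\,\|F\|_{L^2(\Sigma)}.$$

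The Riesz representation theorem gives $H_1\in L^2(\Sigma)$, with $\|H_1\|_2\le C\|H_0\|_2$, such that $H=H_0-H_1$ is a ghost.

This ghost agrees with $H_0$ near $\overline W$. Proposition 2 and (16) therefore give $z(R)\ge T^{-\rho_E-2(1+\kappa)\varepsilon-o(1)}$. Since $\varepsilon$ is arbitrary, $\rho_E$ is hidden. □
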